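\documentclass[a4paper,10pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\XX}{\mathfrak{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{\textit{#1}}}

\begin{document}
\begin{frontmatter}

\title{Mill's canons with few instances: Sharp thresholds for the
characterization of plurality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suzuki, Aleandri and Moretti characterize plurality on coalitional rankings by
Mill's method of agreement, slide independence and downward monotonicity. For
$n\ge4$ individuals, we study how far the first two axioms can be confined to
small families of coalitions. With monotonicity, agreement on one coalition and
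slides of two determine plurality at every ranking except total indifference,
and slides of one do not. Without monotonicity, we prove an exponential lower
bound. Given slides of two coalitions, the axioms exclude all individuals who
are not plurality winners if and only if agreement is imposed on up to
$2^{n-2}$ coalitions or independence on slides of up to $2^{n-3}$. We also find
the exact number of equivalence classes up to which they determine plurality. On
simple games, agreement on two coalitions and slides of two identify the
individuals of largest Banzhaf measure whenever this measure is at most
$1/2+3/2^{n-1}$. At the next possible value, they allow a rule that selects only
dummies.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Mill's method of agreement \cite{Mill} attributes a phenomenon to the
circumstance shared by all of its instances. Suzuki, Aleandri and Moretti
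\cite{SAM} brought this method into the theory of social ranking \cite{MO}, by
reading coalitions as instances and individuals as circumstances. They study
\textit{coalitional social choice functions} (CSCFs) \cite{KMRV}, which select
individuals on the basis of a ranking of coalitions. Their main theorem
characterizes \textit{plurality} by strong top-agreement (STAG), slide
independence (SI) and downward monotonicity (DMON).

Mill's methods compare a few instances at a time. The axioms of \cite{SAM}, on
the other hand, concern arbitrary families of coalitions, and the proof given
there may move exponentially many coalitions in one slide. We ask how much of
this is needed. Let STAG$_m$ and SI$_k$ be the two axioms restricted to families
of at most $m$ and $k$ coalitions. Large slides cannot simply be cut into small
ones. The reason is that SI constrains a pair of individuals only when one of
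them is selected at each end of the slide, and a third individual may take over
along the way.

We give three answers, for $n\ge4$ individuals. First, STAG$_1$, SI$_2$ and DMON
determine plurality at every ranking with at least two classes, and SI$_1$ is
not enough (Theorem~\ref{t:dmon}). Second, this economy depends on DMON. Without
it, and for $k\ge2$, the axioms confine the selection to plurality winners if
and only if $m\ge2^{n-2}$ or $k\ge2^{n-3}$. If both inequalities fail, they
determine plurality on rankings with two to $3\cdot2^{n-3}+k+1$ classes, and not
with one class more (Theorem~\ref{t:general}).

Third, we take as domain the simple games, which include the pollution example
of \cite{SAM}. Here plurality selects the individuals of largest Banzhaf
measure. For $m\ge2$ and $2\le k\le2^{n-3}$, we find the exact value of the
largest measure up to which STAG$_m$ and SI$_k$ force this selection
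(Theorem~\ref{t:games}). For fixed $m$ and $k$ it tends to $1/2$. Thus the
restricted axioms find the main cause when it is moderately influential, and
they can miss it when it is overwhelming.

The closest subsequent works characterize the relation-valued version of
plurality, through SI and a tops-only axiom \cite{SAMind} and through
consistency \cite{SAMcon}. In \cite{SAMind}, SI is shown to be equivalent to its
restriction to slides involving the top class, but the size of slides is not
bounded. The conditional form of SI resembles the independence conditions of
\cite{Hansson,LMN}, and whether local constraints imply global ones is a
familiar question for strategy-proofness \cite{Carroll,Sato}. Deleting one
minimal winning coalition at a time is a standard device in axiomatizations of
numerical power indices \cite{LV}. To our knowledge, none of the thresholds
above has appeared before.

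Section~\ref{s:model} sets out the model and the restricted axioms.
Section~\ref{s:results} contains the three theorems, and
Section~\ref{s:conclusion} discusses what they leave open.

\section{Model}\label{s:model}

\subsection{Basics}

Let $X$ be a set of $n\ge4$ individuals, let $\XX$ be the set of its nonempty
subsets (\textit{coalitions}), and put
\[ q:=2^{n-3}. \]
A \textit{ranking} is a weak order on $\XX$, written
$\succsim:\Sigma_1\succ\dots\succ\Sigma_l$ in terms of its equivalence classes.
We call $\Sigma_1$ the \textit{top} class and the others the \textit{lower}
classes. The set of rankings with $l$ classes is $\RR_l$. The only ranking in
$\RR_1$ is \textit{total indifference}. A CSCF $F$ assigns a nonempty subset of
$X$ to each ranking. We write $+$ and $-$ for adding and deleting elements of a
set.

For a family $A\subseteq\XX$, the \textit{score} $s_A(x)$ is the number of
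members of $A$ that contain $x$. The \textit{leaders} of $A$ are the individuals
of largest score, and its \textit{vetoers} are the individuals in $\bigcap A$.
Minimal members of $A$ are minimal under inclusion. Scores, leaders and vetoers
of a ranking are those of its top class.

\begin{definition}
\textit{Plurality} $F^P$ selects the leaders of each ranking. A CSCF $F$ is
\textit{correct} at $\succsim$ if $F(\succsim)=F^P(\succsim)$.
\end{definition}

For $x\ne y$, let $E_{xy}$ be the family of the $2q$ coalitions that contain $x$
but not $y$. The $4q-1$ coalitions outside $E_{xy}\cup E_{yx}$ are
\textit{neutral} for $x,y$. A family $\Gamma$ is \textit{balanced} for $x,y$ if
$s_\Gamma(x)=s_\Gamma(y)$.

\subsection{The axioms for small families}

A \textit{slide} moves a nonempty proper subset $\Gamma$ of one class into
another class. It preserves the number of classes, and its inverse is again a
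slide of $\Gamma$. To \textit{lower} $\Gamma$ is to slide it from $\Sigma_1$ to
$\Sigma_2$. A ranking $\succsim'$ is an \textit{$S$-deterioration} of $\succsim$
if the two agree on $\XX-S$ and, for all $T$, $T\sim S$ implies $T\succsim'S$
and $T\succ S$ implies $T\succ'S$.

\begin{definition}
Let $m,k\ge1$. A CSCF $F$ satisfies
\begin{itemize}
\item STAG$_m$ if $F(\succsim)=\bigcap\Sigma_1$ whenever $|\Sigma_1|\le m$ and
$\bigcap\Sigma_1\ne\emptyset$;
\item SI$_k$ if, whenever $\succsim'$ arises from $\succsim$ by sliding a family
of at most $k$ coalitions that is balanced for $x,y$, the sets
$F(\succsim)\cap\{x,y\}$ and $F(\succsim')\cap\{x,y\}$ are equal or one of them
is empty;
\item DMON if $x\in F(\succsim)$ implies $x\in F(\succsim')$ whenever
$\succsim'$ is an $S$-deterioration of $\succsim$ with $x\notin S$.
\end{itemize}
\end{definition}

Removing the bounds $m$ and $k$ gives the axioms STAG and SI of \cite{SAM}.
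Plurality satisfies both: vetoers, when they exist, are the leaders, and a slide
balanced for $x,y$ preserves the difference between their scores.

\subsection{Simple games}

A \textit{game} is a family $A$ with $\emptyset\ne A\subsetneq\XX$ that is
closed under taking supersets. We identify it with the ranking
$A\succ\XX\setminus A$. A CSCF on the set $\GG$ of games satisfies an axiom if
it meets every instance of the axiom that involves only games. A \textit{veto
game} is a game with a vetoer.

A \textit{swing} of $x$ is a member $S\ni x$ of $A$ with $S-x\notin A$. The
number of swings is (see \cite{DS})
\[ \eta_A(x)=2s_A(x)-|A|, \]
and $\eta_A(x)/2^{n-1}$ is the \textit{Banzhaf measure} of $x$. An individual
without swings is a \textit{dummy}. Put $h(A):=\max_x\eta_A(x)$; in a veto game,
$h(A)=|A|$. We use three elementary facts.
\begin{itemize}
\item[(G1)] Every $\eta_A(x)$ has the parity of $|A|$. Deleting a member $T$
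decreases $\eta$ by one on $T$ and increases it by one outside $T$.
\item[(G2)] Every swing of $x$ contains a minimal member that contains $x$, and
each such minimal member is a swing. Hence the dummies are the individuals in no
minimal member, and a unique swing is a minimal member.
\item[(G3)] For $x\ne z$ we have $\eta_A(x)+\eta_A(z)\le4q$. Indeed, half of
this sum is the number of members containing both individuals minus the number
containing neither.
\end{itemize}

\section{Results}\label{s:results}

\subsection{Slides of two coalitions}

The first two lemmas hold both on the set of all rankings and on $\GG$.

\begin{lemma}\label{l:transfer}
Let $F$ satisfy SI$_k$. In (a) and (b), let $u\in F(\succsim)$, and let
$\succsim'$ arise from $\succsim$ by a slide of at most $k$ coalitions that is
balanced for $u,w$.
\begin{itemize}
\item[(a)] If $w\in F(\succsim')$, then $u\in F(\succsim')$ and
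$w\in F(\succsim)$.
\item[(b)] If $F$ is correct at $\succsim'$ and $w$ is a leader there, then
$w\in F(\succsim)$, and $u$ and $w$ have the same score at $\succsim$.
\item[(c)] If $T\in\Sigma_1$ contains the set $W$ of leaders of $\succsim$, and
$F$ is correct after $T$ is lowered, then $F(\succsim)\cap T$ is $\emptyset$ or
$W$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (a) restates SI$_k$. In (b), item (a) makes $u$ a leader of $\succsim'$,
and the slide preserves the difference between the two scores. In (c), each
$w\in W$ remains a leader, so (b) applies to every $u\in F(\succsim)\cap T$ and
$w\in W$.
\end{proof}

A \textit{reduction} of a ranking is obtained by lowering either one minimal
member of the top class, or two minimal members whose union contains all the
leaders. A reduction of a game is a game.

\begin{lemma}\label{l:reduction}
Let $F$ satisfy SI$_2$, and let $\succsim$ have at least two classes and no
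vetoer. If $F$ is correct at all reductions of $\succsim$ but not at $\succsim$,
then $\Sigma_1=\{S,T\}$ with $S\cap T=\emptyset$, and $F(\succsim)=S$.
\end{lemma}

\begin{proof}
Put $U:=F(\succsim)$ and $W:=F^P(\succsim)$. Since there is no vetoer, every
individual is missed by a minimal member of $\Sigma_1$. If a minimal member
misses both $u\in U$ and $w\in W$, then $w$ remains a leader when it is lowered,
so Lemma~\ref{l:transfer}(b) gives $u\in W$ and $w\in U$. We apply this
observation in two cases.

Case 1) There is $u\in U\setminus W$. Fix $w\in W$. A minimal $T$ missing $u$
contains $W$, and a minimal $S$ missing $w$ contains $u$.

Case 2) $U\subsetneq W$. Fix $u\in U$ and $w\in W\setminus U$. A minimal $T$
missing $u$ contains $W\setminus U$, and a minimal $S$ missing $w$ contains $U$.

In both cases $\{S,T\}$ is balanced for $u,w$, and $W\subseteq S\cup T$. Suppose
that $\Sigma_1\ne\{S,T\}$. Lowering $\{S,T\}$ is then a reduction. It costs $w$
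one point and every leader at least one, so $w$ remains a leader.
Lemma~\ref{l:transfer}(b) gives $u\in W$ and $w\in U$, a contradiction.
Therefore $\Sigma_1=\{S,T\}$. These coalitions are disjoint because there is no
vetoer, so $W=S\cup T$. We are thus in Case 2, and $U=S$.
\end{proof}

The exception in Lemma~\ref{l:reduction} cannot occur in a game, because every
game has $X$ as a member. For general rankings it leads to the following notion.
A ranking is \textit{locked} if its top class consists of two disjoint
coalitions $S,T$ and, for all $x\in S$ and $y\in T$, no lower class has a proper
subset of one or two coalitions that is balanced for $x,y$.

\begin{lemma}\label{l:locked}
\begin{itemize}
\item[(a)] Let $F$ satisfy STAG$_1$ and SI$_2$, and let $\Sigma_1$ consist of
two disjoint coalitions. Then $F(\succsim)\subseteq F^P(\succsim)$, with
equality unless $\succsim$ is locked.
\item[(b)] A locked ranking has at least $4q+2$ classes.
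\item[(c)] No reduction of any ranking is locked.
\end{itemize}
\end{lemma}

\begin{proof}
Proof of (a). Let $\Sigma_1=\{S,T\}$. By STAG$_1$ and Lemma~\ref{l:reduction},
$F$ takes one of the values $S$, $T$, $S\cup T$ at every ranking with this top
class. Suppose that $F(\succsim)=S$, and that $x\in S$, $y\in T$ and $\Gamma$
witness that $\succsim$ is not locked. If $X$ is alone in its class, slide
$\Gamma$ into that class. By Lemma~\ref{l:transfer}(a), $y$ is still not
selected, so the value is still $S$. We can now slide $X$ to the top. This slide
is balanced for every pair, so it leaves the value unchanged. Finally, lower
$\{S,T\}$. The top class becomes $\{X\}$, so $y$ is selected by STAG$_1$.
Lemma~\ref{l:transfer}(a) gives $y\in S$, a contradiction.

Proof of (b). Fix $x\in S$ and $y\in T$. Each of the $4q-1$ coalitions neutral
for $x,y$ forms a lower class by itself. The remaining lower coalitions are
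$2q-1\ge3$ members of $E_{xy}$ and as many of $E_{yx}$. They occupy at least two
classes, since one member of each kind makes a balanced pair.

Proof of (c). Suppose that a reduction is locked with top class $\{S,T\}$, and
let $R$ be a lowered coalition. As $R$ is not alone in its new class, it
contains exactly one of $x,y$ for all $x\in S$ and $y\in T$. Hence $R$ properly
contains $S$ or $T$, contrary to its minimality.
\end{proof}

\begin{theorem}\label{t:dmon}
A CSCF satisfies STAG$_1$, SI$_2$ and DMON if and only if it is correct at every
ranking with at least two classes. The `only if' part fails for SI$_1$, even
when STAG$_1$ is replaced by STAG.
\end{theorem}

\begin{proof}
\emph{The `if' part.} Neither agreement nor any slide involves total
indifference, so only DMON needs checking. Let $x\notin S$. If $x$ is a leader,
an $S$-deterioration can change the top class only by deleting $S$, so $x$
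remains a leader. Total indifference deteriorates only to itself or to
$(\XX-S)\succ\{S\}$, where $x$ is a leader. It is an $S$-deterioration only of
itself and of $\{S\}\succ(\XX-S)$, where $x$ is not selected. Thus DMON holds
whatever the value at total indifference.

\emph{The `only if' part.} Among rankings with at least two classes at which $F$
is incorrect, take one whose top class $A$ is smallest. By STAG$_1$, $|A|\ge2$.

Suppose that $A$ has a vetoer. Lemma~\ref{l:transfer}(c) applies to every
$T\in A$, so $F$ must select some $y\notin\bigcup A$. Lower any member of $A$.
By DMON, $y$ is still selected, although its score is zero. This contradicts the
choice of $A$.

Otherwise, Lemma~\ref{l:reduction} gives $A=\{S,T\}$ with $S\cap T=\emptyset$
and $F(\succsim)=S$. Fix $x\in S$ and $y\in T$. One at a time, raise into
$\Sigma_2$ all coalitions that miss $y$ and lie below $\Sigma_2$. Each step
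reverses a deterioration, so by DMON $y$ remains unselected. The second class
now contains $\{z\}$ for every $z\ne x,y$. The ranking is therefore not locked,
which contradicts Lemma~\ref{l:locked}(a).

\emph{On SI$_1$.} The split-plurality rule of \cite{SAM} maximizes
$\sum_{S\in\Sigma_1,\,x\in S}1/|S|$. It satisfies STAG and DMON for the same
reasons as plurality. It satisfies SI$_1$, because a neutral coalition
contributes equally to the two sums being compared. It is incorrect when
$\Sigma_1=\{\{x\},\{y,z\}\}$.
\end{proof}

The `if' part shows that the value at total indifference is free. This ranking
must therefore be excepted from \cite[Theorem 1]{SAM} as well.

\subsection{An exponential lower bound without monotonicity}

\begin{theorem}\label{t:general}
Let $m\ge1$ and $k\ge2$, and put
\[
L:=\begin{cases}
2^{n-1}+1&\text{if }m\ge2^{n-2}\text{ or }k\ge2^{n-3},\\
3\cdot2^{n-3}+k+1&\text{otherwise.}
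\end{cases}
\]
\begin{itemize}
\item[(i)] Every CSCF satisfying STAG$_m$ and SI$_k$ is correct on $\RR_l$ for
$2\le l\le L$. Some such CSCF is incorrect at a ranking in $\RR_{L+1}$.
\item[(ii)] STAG$_m$ and SI$_k$ imply that $F(\succsim)\subseteq F^P(\succsim)$
for all rankings if and only if $m\ge2^{n-2}$ or $k\ge2^{n-3}$.
\end{itemize}
\end{theorem}

\begin{proof}
\step{The positive statements.} Fix $l\ge2$, and assume that $m\ge2q$, or
$k\ge q$, or $l\le3q+k+1$. We show that $F$ is correct at every unlocked ranking
in $\RR_l$. By Lemma~\ref{l:locked}(a) and (b), this gives the positive
statements of (i) and (ii). (The inclusion in (ii) is trivial for $l=1$.)

Take an unlocked counterexample in $\RR_l$ whose largest score $M$ is minimal
and, subject to this, whose top class $A$ is smallest. By
Lemma~\ref{l:locked}(c), $F$ is correct at its reductions. By
Lemmas~\ref{l:reduction} and \ref{l:locked}(a), the set $V:=\bigcap A$ is
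nonempty. Hence $|A|=M>m$. Fix $x\in V$ and put $Y:=X\setminus\bigcup A$.
Lowering a member of $A$ gives a ranking with a vetoer and a smaller largest
score, so Lemma~\ref{l:transfer}(c) shows that $F$ selects some $y\in Y$. Then
$A\subseteq E_{xy}$, and so $m<2q$.

Since $|A|\ge2$, there is $z\notin V\cup Y$. Let $S_1,\dots,S_g$ be the members
of $A$ that miss $z$. They contain $x$ and miss $y$, so $g\le q$. For $i\le g$
put
\[
R_i:=(S_i\setminus V)+z,\qquad B_i:=A\cup\{R_1,\dots,R_i\},\qquad
g_i:=M-\max_{v\notin V}s_{B_i}(v),
\]
with $B_0=A$. The $R_i$ are distinct and disjoint from $V\cup Y$. Moreover,
$g_0\ge1$, $g_{i+1}\ge g_i-1$ and $g_i\le g-i$. Let $t$ be the first index with
$g_t\le k$. For $i\le t$ we have $g_i\ge1$, so the set of leaders of $B_i$ is
$V$. If $t>0$, then $k<q$, and hence $l\le3q+k+1\le4q$.

Consider a ranking in $\RR_l$ with top class $B_i$, $i\le t$. Lowering members
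of $A$ decreases its largest score. The result is unlocked: it has a vetoer if
$t=0$, and it has at most $4q$ classes if $t>0$. So $F$ is correct at the
result. By Lemma~\ref{l:transfer}(c), $F$ is therefore incorrect at the original
ranking exactly when it selects a member of $Y$. If it selects $y\in Y$, then by
Lemma~\ref{l:transfer}(b) it remains incorrect after any slide of one coalition
neutral for $x,y$ that leaves the top class among $B_0,\dots,B_t$.

Suppose now that $F$ selects $y\in Y$ at a ranking in $\RR_l$ with top class
$B_i$, $i<t$. From $k<g_i\le q-i$ we see that the lower classes contain
\[ 4q-1-i\ \ge\ 3q+k\ >\ l-2 \]
coalitions neutral for $x,y$. One of the $l-1$ lower classes contains $\{y\}$,
which is not neutral. Hence some neutral coalition $Q$ in a lower class is not
alone there. If $R_{i+1}$ is alone in its class, slide $Q$ into that class. Then
slide $R_{i+1}$ to the top; it is neutral for $x$ and each member of $Y$. Both
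slides preserve incorrectness. By induction, $F$ selects some $y\in Y$ at a
ranking in $\RR_l$ with top class $B_t$.

Let $v\notin V$ have score $M-g_t$ in $B_t$. This score is positive, being at
least that of $z$. At least $g_t$ members of $A$ miss $v$; lower $g_t$ of them.
This slide has at most $k$ coalitions and is balanced for $v,y$. It leads to a
ranking at which $F$ is correct and $v$ is a leader. By
Lemma~\ref{l:transfer}(b), $v$ and $y$ have the same score in $B_t$. But $y$ has
score zero, a contradiction.

\step{The example for $m\ge2q$ or $k\ge q$.} Consider a ranking whose first
three classes are $\{\{x\},\{y\}\}$, $E_{xy}-\{x\}$ and $E_{yx}-\{y\}$, and in
which each coalition neutral for $x,y$ forms its own class. It has $4q+2=L+1$
classes. Let $F$ select $\{x\}$ there and be correct elsewhere. Clearly STAG
holds. No slide from this ranking is balanced for $x,y$. Any other pair
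containing $y$ is disjoint from $\{x\}$, and on pairs not containing $y$ the
rule agrees with plurality. Thus SI holds as well.

\step{The example for $m<2q$ and $k<q$.} Call a ranking
\textit{$(x,y)$-special} if it has $l\ge3q+k+2$ classes,
$E_{xy}\subseteq\Sigma_1$ and $E_{yx}\subseteq\Sigma_2$. Such rankings exist
with $l=3q+k+2=L+1$, because $3q+k\le4q-1$. The classes
$\Sigma_3,\dots,\Sigma_l$ consist of coalitions neutral for $x,y$, so
\begin{equation}\label{e:j}
j:=|\Sigma_1\setminus E_{xy}|\le4q-1-(l-2)\le q-k-1 .
\end{equation}
In particular $|\Sigma_1|<3q$, whereas $|E_{xy}\cup E_{x'y'}|\ge3q$ for distinct
ordered pairs. So a ranking is special for at most one pair. Two rankings
related by a slide have nested top classes, and so they cannot be special for
different pairs.

Let $F$ select $\{y\}$ at each $(x,y)$-special ranking and be correct elsewhere.
Here $y$ is not a leader. STAG$_m$ holds because special rankings have
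$|\Sigma_1|\ge2q>m$. For SI$_k$, it remains to consider a slide of $\Gamma$,
$|\Gamma|\le k$, from an $(x,y)$-special ranking to a ranking that is not
special. Write $s$ and $s'$ for the scores before and after. It suffices to show
that $\Gamma$ is balanced for no pair $w,y$ in which $w$ is a leader after the
slide, allowing $w=y$.

No class meets both $E_{xy}$ and $E_{yx}$. Hence, if $\Gamma$ were balanced for
$x,y$, it would consist of neutral coalitions, and the new ranking would be
special. If $\Gamma$ is balanced for $w,y$ with $w\ne x$, then \eqref{e:j} gives
\[ s'(w)-s'(y)=s(w)-s(y)\le q+j<2q-k\le s'(x)-s'(y), \]
so $w$ is not a leader after the slide.
\end{proof}

The last rule treats all individuals symmetrically. It also satisfies the
absolute-top versions of Mill's second and third canons, and the version of his
fifth, given in \cite{SAM}. The second and third apply only when the top class
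consists of all $4q$ coalitions containing some individual. The fifth applies
only when some individual strictly improves every coalition that it joins. At a
special ranking this individual would be a vetoer, hence $x$, and $S+x$ would
lie in the top class for every $S\in E_{yx}$, contrary to \eqref{e:j}. Adding
these canons therefore does not remove the lower bound.

\subsection{The threshold one half on simple games}

The examples above use exponentially many classes. We now show that a lower
bound also arises with two classes, when the domain is $\GG$.

\begin{theorem}\label{t:games}
Let $m\ge2$ and $2\le k\le q$, and put
$D:=\max\{q+\lfloor k/2\rfloor,\lfloor m/2\rfloor\}$.
\begin{itemize}
\item[(i)] Every CSCF on $\GG$ satisfying STAG$_m$ and SI$_k$ is correct at each
game with $h(A)\le2D+1$.
\item[(ii)] Let $F^D$ select the individuals of smallest score if two scores
differ by more than $D$, and the leaders otherwise. Then $F^D$ satisfies
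STAG$_m$ and SI$_k$ on $\GG$. If $D<2q$, there is a weighted game with
$h(A)=2D+2$ at which $F^D$ selects only dummies.
\end{itemize}
\end{theorem}

If $D\ge2q$, item (i) covers all games, since $h(A)\le4q$. In particular, STAG
and SI$_2$ characterize the individuals of largest Banzhaf measure on $\GG$.

\begin{proof}
Proof of (i). We call a game correct if $F$ is correct at it. The size of a game
is its number of members.

\step{Step 1.} \emph{Let $E\ge q$ be an integer. If all veto games of size at
most $2E+1$ are correct, then so are all games with $h\le2E+1$.}

Take a counterexample $A$ of least size. It has no vetoer. A reduction by one
coalition increases $h$ by at most one. A reduction by two does not increase
$h$, since it decreases the largest score. So if $h(A)\le2E$, all reductions are
correct, contrary to Lemma~\ref{l:reduction}.

Thus $h(A)=2E+1>2q$. By (G3) there is a unique leader $x$, and by (G1) there is
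no dummy. Take $u\in F(A)-x$ and minimal members $T\ni x$ and $S\ni u$. Deleting
a minimal member that contains $x$ decreases $h$, and so gives a correct game.
By Lemma~\ref{l:transfer}(c), no minimal member contains both $x$ and $u$. Hence
$\{S,T\}$ is balanced for $x,u$. The reduction $A\setminus\{S,T\}$ is correct
and has $x$ as a leader. This contradicts Lemma~\ref{l:transfer}(b).

\step{Step 2.} If all veto games are correct, Step 1 proves (i). Otherwise, call
the incorrect veto games of least size \textit{critical}. Their size exceeds
$m$. Lemma~\ref{l:transfer}(c) applies to each minimal member of a critical
game, so by (G2),
\begin{equation}\label{e:critical}
\text{\emph{at a critical game, $F$ selects a dummy and only vetoers and
dummies.}}
\end{equation}
By (G1), the size of critical games is even, say $2d$. We have
$d>\lfloor m/2\rfloor\ge1$. In view of Step 1, it remains to prove that
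$d>q+\lfloor k/2\rfloor$. Note that a veto game of size at most $2d$ without
dummies is correct.

\step{Step 3.} \emph{Let $A$ be a game without vetoers in which some individual
is missed by exactly one member. If $|A|\le2d+2$, then $A$ is correct.}

We use induction on $|A|$. Let $W$ be the set of leaders. Each $w\in W$ is
missed only by $X-w$, which is therefore a minimal member. All other members
contain $W$.

Suppose first that no minimal member contains $W$. Then $A$ consists of $X$ and
the sets $X-w$, $w\in W$. Since there is no vetoer, $W=X$. Take $u\in F(A)$ and
any $w\ne u$. Deleting the balanced pair $\{X-u,X-w\}$ gives a veto game of size
at most $2d$ in which $w$ is a leader. It has no dummy, because $n\ge4$.
Lemma~\ref{l:transfer}(b) gives $w\in F(A)$, so $A$ is correct.

Now let $T$ be a minimal member containing $W$. Deleting any such member gives a
correct game, by induction. If $A$ is incorrect, Lemma~\ref{l:transfer}(c) thus
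yields $u\in F(A)$ that lies in no minimal member containing $W$. In particular,
$u\notin W$. Fix $w\in W$. If $W=\{w\}$, then $u$ is a dummy of the veto game
$A-(X-w)$. The size of this game is even and at most $2d+1$, hence at most $2d$.
It follows that $A':=A\setminus\{T,X-w\}$ is a veto game of size less than $2d$,
and is correct. If there is $w'\in W-w$, then $X-w'$ is minimal in $A'$, and
$\eta_{A'}(w')=|A'|-2$. So $A'$ has size less than $2d$ or has no dummy, and
again it is correct. In both cases $w$ is a leader of $A'$, and $\{T,X-w\}$ is
balanced for $u,w$. This contradicts Lemma~\ref{l:transfer}(b).

\step{Step 4.} \emph{Let $B$ be a game with $h(B)=2d+1$ and a unique leader $x$,
who is missed by at most one member. Then $\eta_B(u)=1$ for every
$u\in F(B)-x$.}

If no minimal member contains both $u$ and $x$, then by (G2) the only possible
swings of $u$ are $X-x$ and $X$. Their number is odd, so it is one.

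Otherwise, let $T$ be a minimal member containing both. The game $B-T$ has
$h=2d$ and has $x$ as a leader. It is either a veto game of size $2d$ or a game
covered by Step 3. Hence it is correct or critical. In the first case $F$
selects $x\in T$. In the second, $F$ selects a dummy, which lies in $T$ by (G1).
Either way, Lemma~\ref{l:transfer}(a) gives $u\in F(B-T)$. Since $u$ is not a
leader of $B-T$, this game is critical, and $u$ is a dummy in it by
\eqref{e:critical}. Thus $\eta_B(u)=1$.

\step{Step 5.} \emph{A critical game has only one vetoer.}

Suppose that a critical game $A$ has distinct vetoers $x,x'$. Let $y\in F(A)$ be
a dummy, let $T$ be a minimal member, and put $B:=A+(X-x')$. The leaders of $B$
are the vetoers of $A$ other than $x'$, and $T$ is minimal in $B$. The veto game
$B-T$ has size $2d$. It has no dummy, because $X-x'$ is minimal in it and $x'$
has $2d-2>0$ swings. So it is correct, and Lemma~\ref{l:transfer}(c) gives
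$x'\notin F(B)$. Consequently $F(B)$ meets $X-x'$, and
Lemma~\ref{l:transfer}(a), applied to $A$ and $B$, gives $y\in F(B)$.

The pair $\{T,X-x'\}$ is balanced for $x',y$. Deleting it from $B$ gives the
correct game $A-T$, in which $x'$ is a leader. By Lemma~\ref{l:transfer}(b),
$x'\in F(B)$, a contradiction.

\step{Step 6.} \emph{Some critical game $A$ has distinct individuals $x,y,z$
such that $x$ is its vetoer, $y\in F(A)$ is a dummy, and $\{x,z\}\in A$.}

Choose a critical game $A$ in which the largest score of a non-vetoer is as
large as possible. Let $x$ be its vetoer and $y\in F(A)$ a dummy. Since $y$ has
the smallest score, some $z\ne x,y$ has the largest score among non-vetoers.
Every non-vetoer is missed by at least two members of $A$: the dummy $y$ is
missed by $d$ members, and the members missing anyone else come in pairs
$S,S+y$.

Suppose that $\{x,z\}\notin A$. We shall exchange two members of $A$ so as to
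increase the score of $z$. Let $R\supseteq\{x,z\}$ be a maximal coalition
outside $A$. Since $y$ is a dummy, $y\in R$, and $R-y+v\in A$ for every
$v\notin R$. Hence the following families are games:
\[ B_1:=A+R,\qquad A^+:=B_1+(R-y),\qquad B_2:=A^++(X-x). \]

If $F(B_1)$ meets $R$, then it contains $y$, by Lemma~\ref{l:transfer}(a). So in
every case there is $u_1\in F(B_1)$ outside $R-y$. The pair $\{R-y,X-x\}$ is
balanced for $u_1,x$, and hence $F(B_2)\ne\{x\}$. Take $u_2\in F(B_2)-x$. Step 4
applies to $B_2$ and gives $\eta_{B_2}(u_2)=1$. Thus $u_2$ is a dummy of $A^+$.

Let $T$ be a minimal member of $A^+$ that misses $z$, and put $B_3:=A^+-T$. This
game arises from $B_2$ by deleting $\{T,X-x\}$, which is balanced for $u_2,x$.
Hence there is $u_3\in F(B_3)-x$. Step 4 applies to $B_3$, so $u_3$ has a unique
swing $Q$. This is a minimal member containing both $u_3$ and $x$. By
Lemma~\ref{l:transfer}(b), the veto game $A':=B_3-Q$ is incorrect. It has size
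$2d$, so it is critical, and by Step 5 its only vetoer is $x$.

We have added two coalitions containing $z$ and deleted at most one. Therefore
$s_{A'}(z)>s_A(z)$, contrary to the choice of $A$.

\step{Step 7.} Take $A,x,y,z$ as in Step 6. Then $s_A(z)=2q$ and $s_A(y)=d$.
Since $z$ is not a vetoer, $2d>2q$. Write $d=q+e$ with $e\ge1$. By Step 1 with
$E=q$, all games with $h\le2q+1$ are correct.

Suppose that $2e\le k$. There are $q\ge k$ coalitions that contain $y$ and $z$
but not $x$. Let $\Gamma$ consist of $2e$ of them of largest cardinality. Since
$\{x,z\}\in A$, the family $A':=A\cup\Gamma$ is a game, and
\[ \eta_{A'}(x)=2d-2e=2q,\qquad\eta_{A'}(z)=4q-2d+2e=2q . \]
By (G3), $h(A')=2q$. Thus $A'$ is correct and has $z$ as a leader. As $\Gamma$
is balanced for $y,z$, Lemma~\ref{l:transfer}(b) gives $d=2q$. This contradicts
$2e\le q$. Hence $d>q+\lfloor k/2\rfloor$, which proves (i).

\medskip
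Proof of (ii). Call a game \textit{wide} if two of its scores differ by more
than $D$.

\step{On STAG$_m$.} A wide game has $|A|\ge h(A)\ge2D+2>m$.

\step{On SI$_k$.} Selecting the largest scores satisfies SI, and so does
selecting the smallest. It therefore suffices to consider a slide of $\Gamma$,
$|\Gamma|\le k$, from a wide game $A$ to a game $A'$ that is not wide. We show
that $\Gamma$ cannot be balanced for $y\in F^D(A)$ and $w\in F^D(A')$, allowing
$w=y$. Suppose that it is. Let $x$ be a leader of $A$, and put
$\delta:=s_A(x)-s_A(y)\ge D+1$. We have $w\ne x$, since otherwise $A'$ would be
wide. As $w$ is a leader of $A'$,
\[ s_A(w)-s_A(y)=s_{A'}(w)-s_{A'}(y)\ge s_{A'}(x)-s_{A'}(y)\ge\delta-k . \]
Adding $\delta$ and using (G3), we obtain
\[ 2\delta-k\le\tfrac12\bigl(\eta_A(x)+\eta_A(w)\bigr)-\eta_A(y)\le2q . \]
Hence $\delta\le q+\lfloor k/2\rfloor\le D$, a contradiction.

\step{The weighted game.} Give the individuals the weights $0,1,2,4,\dots,2q$,
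and let $A$ consist of the coalitions of weight at least $4q-D-1$. Each weight
from $0$ to $4q-1$ is attained by exactly two subsets of $X$, so $|A|=2D+2$. If
$D<2q$, the heaviest individual is a vetoer, and the lightest is a dummy. Their
scores differ by $D+1$. Thus $h(A)=2D+2$, and $F^D$ selects only dummies.
\end{proof}

For $m=k=2$ we have $D=q+1$, and item (i) covers exactly the games whose largest
Banzhaf measure is at most $1/2+3/2^{n-1}$. The failure beyond this bound is not
confined to special games. The Banzhaf measures are the first-level Fourier
coefficients of the $\pm1$-valued indicator of $A$, so their squares sum to at
most one \cite{OD}. The smallest is therefore at most $1/\sqrt n$. It follows
that $F^{q+1}$ selects no leader in \emph{any} game whose largest measure is at
least $1/2+1/q+1/\sqrt n$.

\begin{example}
In the pollution example that \cite{SAM} adapts from \cite{FD}, a river is
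poisoned when firm $1$ emits together with firm $2$ or firm $3$. Add firms
$4,\dots,n$ that emit nothing, where $n\ge5$. Firm $1$ has Banzhaf measure
$3/4$, and its score exceeds that of each new firm by $3q/2$. If $m<3q$ and
$k<q$, then $D<3q/2$. The rule $F^D$ satisfies STAG$_m$ and SI$_k$, yet it holds
liable exactly the firms that emit nothing.
\end{example}

\section{Conclusion}\label{s:conclusion}

Theorems~\ref{t:dmon} and \ref{t:general} identify the role of DMON in the
characterization of plurality. Next to the unrestricted axioms STAG and SI, it
only settles ties at locked rankings. Once agreement and slides are both
restricted, it makes the difference between families of one or two coalitions
and families of exponential size. On simple games, and without DMON, the
restricted axioms identify the most influential individuals up to a Banzhaf
measure of about one half.

Two points remain open on simple games. The exact threshold is not determined
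here for $k>2^{n-3}$. In addition, Theorem~\ref{t:games} is sharp in terms of
the largest measure, but it does not decide the games with $h(A)>2D+1$ in which
no two scores differ by more than $D$. Their largest measure exceeds the
threshold by less than $1/\sqrt n$.

\end{document}
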